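# A Quadratic Convergence Theory for Monotone Trust-Region Methods without Correction Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $h(F(x))$, where $F$ is of class $C^3$ and $h$ is locally Lipschitz and regular, but not necessarily convex. Trust-region methods that never increase this function can lose Newton's rate of convergence because of the Maratos effect. We show that the one-step Q-quadratic primal-dual rate can be kept by the choice of the trust region, provided the acceptance test asks only for a vanishing fraction of the predicted decrease. No correction step is used, and eventually $F$ is evaluated once per iteration.

The result holds when the iterates accumulate at a strongly regular local minimizer whose perturbed solution is directionally differentiable. Strict complementarity is not needed. The subproblems are solved exactly, and three parameters must pass problem-dependent thresholds. If the perturbed solution is differentiable and the norm is semialgebraic, it is enough to choose the radius. We also show by example that the usual acceptance tests can force linear convergence for every radius rule and all bounded model matrices.

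## 1 Introduction

This paper is about the rate at which trust-region methods solve the problem
$$\text{minimize}_{x\in\mathbb R^n}\quad f(x)=h(F(x)).\tag{1.1}$$
Throughout, $F:\mathbb R^n\to\mathbb R^m$ is three times continuously differentiable, and $h:\mathbb R^m\to\mathbb R$ is locally Lipschitz and regular in the sense of Clarke (1983). Examples are data fitting in any norm, minimax problems, eigenvalue problems and exact penalty functions. The classical trial step at $x$ solves
$$\text{minimize}\quad h(F(x)+F'(x)s)+\tfrac12s^TBs\qquad\text{subject to}\quad\|s\|\le\delta .\tag{1.2}$$

Global convergence of such methods was studied by Fletcher (1982a), Powell (1983), El Hallabi and Tapia (1993), and Dennis, Li and Tapia (1995). Our starting point is the report on the General Trust-Region Algorithm, cited here as [GTR]. That report treats regular $h$ and an arbitrary norm, begins each iteration with a radius bounded away from zero, and admits a wide class of acceptance tests. It includes the matrix $B$ in order to solve large residual problems quickly, but it proves no rate.

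When $B$ is the Hessian of the Lagrangian, the undamped iteration converges quadratically under suitable regularity conditions; see Womersley (1985) and Burke and Engle (2020). Bareilles, Iutzeler and Malick (2023) give a quadratically convergent local method for partly smooth $h$. However, Newton steps may increase $f$ arbitrarily close to a solution (Maratos (1978)), and Yuan (1984) gave an example on which a trust-region method based on (1.2) converges only linearly.

The established remedies change the step, the monotonicity or the merit function. They include second order corrections (Fletcher (1982b), Yuan (1985)), nonmonotone acceptance (Chamberlain et al. (1982), Panier and Tits (1991)), and differentiable merit functions (Powell and Yuan (1991)). Recent work, such as Kiessling, Leyffer and Vanaret (2024), still calls for a measure of this kind.

We show that none of these measures is needed. Every step of our algorithm is an exact solution of (1.2) and decreases $f$. We prove the following.

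1. Suppose the iterates accumulate at a local minimizer that is strongly regular in the sense of Robinson (1980), and that the solution of the perturbed problem is directionally differentiable. The second condition is automatic for semialgebraic $h$. For suitable parameters, only finitely many trial steps are rejected, and the primal-dual iterates converge Q-quadratically. The trust region is a ball in an arbitrary norm, cut by one slab whose orientation changes finitely often (Theorem 6.1(B)).

2. If the perturbed solution is differentiable, as it is in the classical strictly complementary case, the slab can be omitted for every semialgebraic norm. The radius alone then gives the quadratic rate (Theorem 6.1(A)).

3. These results use the freedom in the acceptance test of [GTR], and that freedom is necessary. For every fixed fraction of the predicted or first order decrease, there is a problem on which no radius rule and no bounded matrices give superlinear convergence from an open set of starting points (Theorem 4.1).

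The underlying observation is simple. Let $f$ grow at least quadratically from $x^*$. Let $x_k\to x^*$ Q-quadratically, and let the directions of $x_k-x^*$ converge to $v$. If $f'(x^*;v)>0$, then $f(x_k)-f(x^*)$ is comparable to $|x_k-x^*|$. If $f'(x^*;v)=0$, then $f(x_{k+1})-f(x^*)=o(|x_k-x^*|^2)$. In both cases $f(x_k)$ eventually decreases.

It is therefore enough to control the direction of approach. We do this with a trust region that stops just short of the Newton step. The shortfall is of second order, so the rate is preserved. It is also much larger than the Newton error, so it determines the next direction.

Section 2 gives stability properties of $f$ and of its model. Section 3 defines the algorithm, and Section 4 explains why its acceptance test is needed. Section 5 proves global convergence, and Section 6 proves quadratic convergence.

## 2 Stability of $f=h(F)$ and of the Local Model

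We write $|\cdot|$ for the Euclidean norm and $\partial$ for the generalized gradient. By Theorem 2.3.10 of Clarke (1983), $f$ is regular and $\partial f(x)=F'(x)^T\partial h(F(x))$. In particular $f'(x;\cdot)$ is sublinear, and $f(x+s)=f(x)+f'(x;s)+o(|s|)$. A point $x$ is *stationary* if $f'(x;\cdot)\ge0$.

For a perturbation $p=(b,u)$, consider the following system in $z=(x,\lambda)$:
$$F'(x)^T\lambda=b,\qquad\lambda\in\partial h(F(x)+u).\tag{2.1}$$

**Definition 2.1** A local minimizer $x^*$ of $f$ is *stable* if there is a pair $z^*=(x^*,\lambda^*)$ with the following properties.

(i) For all small $p$, (2.1) has exactly one solution $S(p)$ in a fixed neighborhood of $z^*$. The map $S$ is Lipschitz and $S(0)=z^*$.

(ii) $S$ is directionally differentiable at $0$.

It is *smoothly stable* if, in addition, $S$ is differentiable at $0$.

Condition (i) is strong regularity; examples are given in Remark 2.6. In this section $x^*$ is stable. We translate it to the origin and put $f^*=f(0)$ and $\zeta=|z-z^*|$.

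Let $Y(p)$ be the $x$-component of $S'(0;p)$, and put $X(b)=Y(b,0)$. These maps are Lipschitz and positively homogeneous, and the $x$-component of $S(p)$ is $Y(p)+o(|p|)$.

The multipliers at $x^*$ form a convex set in which $\lambda^*$ is isolated, so $\lambda^*$ is the only one. Since $\partial h$ is closed and locally bounded,
$$y_i\to F(0),\quad\lambda_i\in\partial h(y_i),\quad F'(0)^T\lambda_i\to0\quad\Longrightarrow\quad\lambda_i\to\lambda^*.\tag{2.2}$$

The next two propositions use standard arguments from stability theory; compare Robinson (1980) and Levy, Poliquin and Rockafellar (2000).

**Proposition 2.2** *There are $\mu,L>0$ and a function $\varphi:\mathbb R^n\to[0,\infty]$, positively homogeneous of degree two, with the following properties.*

*(a) For small $x$ and $u$, $\;h(F(x)+u)\ge f^*+\langle\lambda^*,u\rangle+\mu|x|^2-L|u|^2$.*

*(b) For all $v$ and $w$, $\;\varphi(X(w))=\frac12\langle w,X(w)\rangle$ and*
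$$\varphi(v)\ge\varphi(X(w))+\langle w,v-X(w)\rangle+\mu|v-X(w)|^2.\tag{2.3}$$
*In particular $\varphi(v)\ge\mu|v|^2$. If $\langle w,v\rangle>0$ and $\varphi(v)<\infty$, then*
$$\langle w,X(w)\rangle\ge\frac{\langle w,v\rangle^2}{2\varphi(v)}.\tag{2.4}$$

*(c) If $x_i\to0$ and $x_i/|x_i|\to v$, then $\varphi(v)\le\liminf\,(f(x_i)-f^*)/|x_i|^2$.*

*(d) If $\varphi(v)<\infty$, then $f'(0;v)=0$.*

**Proof.** By (2.2) and Definition 2.1, the origin is an isolated stationary point. It is therefore the only minimizer of $f$ on some closed ball $U$ about the origin. Put
$$V(p)=\min_{x\in U}\ h(F(x)+u)-\langle b,x\rangle .$$
As $p\to0$, the minimizers tend to $0$ and their multipliers tend to $\lambda^*$. Hence for small $p$ the minimizer is $x(p)$, where $S(p)=(x(p),\lambda(p))$.

The function $V$ is locally Lipschitz. At a point where it is differentiable, $\nabla_bV=-x(p)$. Moreover $h(F(x)+u')-\langle b,x\rangle-V(b,u')$ is minimal at $(x,u')=(x(p),u)$. So, at $x=x(p)$,
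$$h'(F(x)+u;F'(x)d+e)\ge\langle b,d\rangle+\langle\nabla_uV,e\rangle\qquad\text{for all }d,e.$$
Taking $d=0$, and then $e=-F'(x)d$, shows that $\nabla_uV$ is a multiplier in (2.1). Thus $\nabla V=(-x(p),\lambda(p))$ almost everywhere near $0$. Since the right side is continuous, this holds everywhere near $0$.

Let $2L$ be a Lipschitz constant of $S$, and put $\mu=1/(4L)$. Then
$$h(F(x)+u)\ge V(b,u)+\langle b,x\rangle\ge f^*+\langle\lambda^*,u\rangle-L|b|^2-L|u|^2+\langle b,x\rangle .$$
The choice $b=x/(2L)$ gives (a).

As $t\downarrow0$, the convex functions $(f^*-V(tw,0))/t^2$ and their gradients converge locally uniformly in $w$. The limit is $\Phi(w)=\frac12\langle w,X(w)\rangle$, and $\nabla\Phi=X$. Let $\varphi$ be the convex conjugate of $\Phi$. Then $\varphi(X(w))=\Phi(w)$, and for every $w'$,
$$\varphi(v)\ge\langle w+w',v\rangle-\Phi(w)-\langle w',X(w)\rangle-L|w'|^2 .$$
Maximizing over $w'$ gives (2.3). Maximizing over $t>0$ in $\Phi(w)\ge t\langle w,v\rangle-t^2\varphi(v)$ gives (2.4).

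For (c), use $f(x_i)\ge V(|x_i|w,0)+|x_i|\langle w,x_i\rangle$. Subtract $f^*$, divide by $|x_i|^2$, pass to the limit and maximize over $w$.

For (d), note that $f(x(tw,0))=f^*+O(t^2)$, so $f'(0;X(w))=0$. The range of $X$ is the domain of $\partial\varphi$, which is dense in the domain of $\varphi$. ∎

Put $W(z)=\sum_i\lambda_i\nabla^2F_i(x)$ and define the local model
$$m_z(s)=h(F(x)+F'(x)s)+\tfrac12s^TW(z)s .$$
The optimality condition for minimizing $m_z(s)-\langle b,s\rangle$ is
$$F'(x)^T\lambda^++W(z)s=b,\qquad\lambda^+\in\partial h(F(x)+F'(x)s).\tag{2.5}$$
It says that $z^+=(x+s,\lambda^+)$ solves (2.1) with $p=(b,0)+r$, where $r=(r_1,r_2)$ is given by
$$r_1=(F'(x+s)-F'(x))^T\lambda^+-W(z)s,\qquad r_2=F(x)+F'(x)s-F(x+s).$$
As $z,z^+\to z^*$, Taylor's theorem gives
$$r=O(|s|\,|z^+-z|),\qquad r=Q(z^+-z)+o(|z^+-z|^2).\tag{2.6}$$
Here $Q$ is a fixed homogeneous quadratic map, whose second component is $-\frac12F''(0)[s,s]$.

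**Proposition 2.3** *There are $r_0,\beta,\mu'>0$ such that the following holds for $z$ near $z^*$ and $|b|\le\beta$.*

*System (2.5) has exactly one solution $(s_z(b),\lambda_z(b))$ near $(0,\lambda^*)$. This solution is Lipschitz in $b$, uniformly in $z$, and $s_z(b)$ has no other multiplier. For $|s|\le r_0$,*
$$m_z(s)\ge m_z(s_z(b))+\langle b,s-s_z(b)\rangle+\mu'|s-s_z(b)|^2 .\tag{2.7}$$
*Moreover, as $(z,b)\to(z^*,0)$,*
$$|x+s_z(0)|+|\lambda_z(0)-\lambda^*|=O(|x|\zeta),\tag{2.8}$$
$$x+s_z(b)=X(b)+O(|x|\zeta)+o(1)|b| .\tag{2.9}$$

**Proof.** The derivative of $r$ with respect to $z^+$ is $O(|z^+-z|)$. Hence, for $z$ near $z^*$ and small $b$, the map $z^+\mapsto S((b,0)+r)$ is a contraction of a small ball about $z^*$. This gives existence, local uniqueness and Lipschitz dependence on $b$.

For $b=0$, (2.6) gives $|z^+-z^*|=O(|s||z^+-z|)$. It follows that $|s|\le2|x|$ and $|z^+-z|\le2\zeta$, which proves (2.8). For general $b$ we get $r=O((|x|+|b|)(\zeta+|b|))$, which proves (2.9).

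Proposition 2.2(a), applied at $x+s$ with $u=r_2$, gives
$$m_z(s)\ge f^*+\mu|x+s|^2-C(\zeta+|s|)|s|^2.\tag{2.10}$$
Fix a small $r_0<\mu/C$. By (2.10), the minimizers of $m_z-\langle b,\cdot\rangle$ over $|s|\le r_0$ tend to $0$ as $(z,b)\to(z^*,0)$. By (2.2), all their multipliers tend to $\lambda^*$. So there is $\beta>0$ such that, for $z$ near $z^*$ and $|b|\le2\beta$, the only minimizer is $s_z(b)$ and its only multiplier is $\lambda_z(b)$.

Consequently the convex function
$$G_z(b)=\max_{|s|\le r_0}\ \langle b,s\rangle-m_z(s)$$
has the Lipschitz gradient $s_z(b)$ for $|b|<2\beta$. In the inequality $m_z(s)\ge\langle b',s\rangle-G_z(b')$, take $b'=b+t(s-s_z(b))$ with $t>0$ small and fixed. This yields (2.7). ∎

We call $s_z(0)$ the *Newton step*, and we put $\pi=m_z(0)-m_z(s_z(0))$. Although the model need not be convex, the subproblems that matter have no duality gap.

**Proposition 2.4** *Let $z$ be near $z^*$. Let $D\subset\{|s|\le r_0\}$ be a compact convex set containing $\{|s|\le\varrho\}$, where $\varrho>0$. Let $\psi$ be a finite convex function, and suppose that*
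$$\omega:=\pi+\max_D\psi-\min_D\psi\le\beta\varrho .$$
*Then $m_z+\psi$ has a unique minimizer on $D$. It equals $s_z(b)$ for some $b$ with $|b|\le\omega/\varrho$, and it also minimizes $\psi+\langle b,\cdot\rangle$ on $D$.*

**Proof.** The concave function $-G_z(b)+\min_D(\psi+\langle b,\cdot\rangle)$ is at most $m_z(0)+\max_D\psi-\varrho|b|$. Comparing with its value at $0$ shows that it has a maximizer $b$ with $|b|\le\omega/\varrho$.

At this point $\nabla G_z(b)=s_z(b)$ is a supergradient of the second term. This means that $s_z(b)$ lies in $D$ and minimizes $\psi+\langle b,\cdot\rangle$ there. Adding this inequality to (2.7) finishes the proof. ∎

**Corollary 2.5** *In Proposition 2.4 let $\psi=0$, and let $D$ be the ball of radius $\delta\le\ell:=\|s_z(0)\|$ in some norm. Then the minimizer $s$ satisfies*
$$-\langle b,s\rangle=\delta\|b\|_*,\qquad m_z(0)-m_z(s)\ge(\delta/\ell)\,\pi,\tag{2.11}$$
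*where $\|\cdot\|_*$ is the dual norm.*

**Proof.** The equality holds because $s$ minimizes $\langle b,\cdot\rangle$ on $D$. By (2.7), $m_z(0)-m_z(s)\ge\delta\|b\|_*$ and $m_z(s)-m_z(s_z(0))\le(\ell-\delta)\|b\|_*$. These two bounds give the inequality. ∎

**Remark 2.6** For semialgebraic $h$, condition (ii) of Definition 2.1 follows from (i). Indeed, linearize the smooth terms of (2.1) at $z^*$. The contraction argument above shows that the linearized system has a Lipschitz local solution map, which differs from $S(p)$ by $O(|p|^2)$. That map is semialgebraic, and so it is directionally differentiable.

If $h$ is a maximum of finitely many affine functions, then (1.1) is a smooth minimax program. Condition (i) then holds when the active gradients are affinely independent and the strong second order sufficient condition is satisfied (Robinson (1980)). If strict complementarity also holds, the minimizer is smoothly stable (Fiacco (1976)).

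## 3 The Shortened Trust-Region Algorithm

Fix a norm $\|\cdot\|$ and parameters $\Delta>0$, $M\ge1$ and $\kappa\ge0$. For $|a|\le1$ define
$$\|s\|_a=\max\{\|s\|,\ \kappa|\langle a,s\rangle|\}.$$
These norms are uniformly equivalent. When $\kappa=0$ they all coincide with $\|\cdot\|$.

At the iterate $z_k=(x_k,\lambda_k)$, let $\mathrm{TR}(\delta)$ be the problem of minimizing $m_{z_k}(s)$ subject to $\|s\|_a\le\delta$. As in [GTR], a solution means a global solution.

Let $\chi$ be a nondecreasing function such that $0<\chi(t)\le t/2$ for $t>0$, and $\chi(t)/t\to0$ as $t\downarrow0$. A step $s$ is *acceptable* if
$$f(x_k)-f(x_k+s)\ge\chi(\operatorname{pred}(s)),\qquad\text{where}\quad\operatorname{pred}(s)=f(x_k)-m_{z_k}(s).\tag{3.1}$$
For example, $\chi(t)=c_1\min\{t^2,\eta\}$ with small $c_1,\eta>0$ gives a test of the class admitted in [GTR].

Start from any $z_0$, with $a=0$ and a counter $i=0$. Iteration $k$ is as follows.

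**STEP 1.** If $x_k$ is stationary, stop. Otherwise solve $\mathrm{TR}(\Delta)$ for $\bar s$. Choose $\bar\lambda\in\partial h(F(x_k)+F'(x_k)\bar s)$ to minimize $|F'(x_k)^T\bar\lambda+W(z_k)\bar s|$. Set
$$\ell=\|\bar s\|_a,\qquad\rho=\min\{\tfrac12,\ M|(\bar s,\bar\lambda-\lambda_k)|\}.$$

**STEP 2.** Set $\delta^1=(1-\rho)\ell$ and solve $\mathrm{TR}(\delta^1)$ for $s^1$. If $\|s^1-\bar s\|_a>M\rho\ell$, replace $(s^1,\delta^1)$ by $(\bar s,\ell)$. If $s^1$ is acceptable, set $z_{k+1}=(x_k+s^1,\bar\lambda)$ and end the iteration. It is called a *success*.

**STEP 3.** Otherwise the iteration is a *failure*, and $i$ is increased by one. If $\kappa>0$ and $i\in\{2,4,8,\dots\}$, set $a=-\bar s/|\bar s|$ and $z_{k+1}=z_k$, and end the iteration. Such a failure is called a *renorming*.

**STEP 4.** Set $\delta^-=0$ and $\delta^+=\delta^1$. Repeat the following until $\delta^+-\delta^-\le\min\{\delta^-,(\delta^-)^5\}$. Solve $\mathrm{TR}(\delta)$ for $\delta=(\delta^-+\delta^+)/2$; set $\delta^-=\delta$ if the solution is acceptable, and $\delta^+=\delta$ if it is not.

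**STEP 5.** Set $z_{k+1}=(x_k+s,\bar\lambda)$, where $s$ is the step found for the final $\delta^-$.

When $\bar s$ is interior to its trust region, $\bar\lambda$ is an ordinary multiplier of the subproblem. A success requires two subproblems and one evaluation each of $F$, $F'$ and $W$. Two renormings are never consecutive.

## 4 A Fundamental Limitation of the Usual Acceptance Tests

The usual tests require a fixed fraction of $\operatorname{pred}(s)$ or of $-f'(x;s)$. The concluding section of [GTR] recommends using the smaller of the two. The next theorem shows that even this asks too much. It is in the spirit of Yuan (1984), but it covers every radius rule and an open set of starting points.

Let $0<\eta<1$ and $A=(24/\eta)^2$. For $x=(t,y)\in\mathbb R^2$ put
$$F(x)=(t^2,\ y+t^2),\qquad h(F)=F_1+A|F_2| .$$
Solving (2.1) explicitly shows that the minimizer $x^*=0$ is smoothly stable.

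**Theorem 4.1** *For every $\Gamma\ge1$ there is $\bar t>0$ with the following property. Let $0<|t_0|<\bar t$ and $A|y_0+t_0^2|<t_0^2$. Let $x_{k+1}=x_k+s_k$, where $s_k$ solves (1.2) with any positive radius, any symmetric matrix of Euclidean operator norm at most $\Gamma$, and any norm lying between $|\cdot|/\Gamma$ and $\Gamma|\cdot|$. Suppose that*
$$f(x_k)-f(x_{k+1})\ge\eta\max\bigl\{0,\ \min\{\operatorname{pred}(s_k),\,-f'(x_k;s_k)\}\bigr\},$$
*where $\operatorname{pred}$ is the decrease in the model used. Then $|t_{k+1}|\ge(1-\eta/12)|t_k|$ for all $k$.*

**Proof.** Write $c=y+t^2$. We prove the conclusion by induction, together with the inequality $A|c|\le t^2$. A superscript $+$ marks the next iterate, and $s=(s_1,s_2)$.

Monotonicity gives $|t|\le\sqrt2\,\bar t$ and $f(x^+)\le2t^2$, so $|s|=O(|t|)$. Put $\sigma=\min\{|c|,\delta/\Gamma\}$. The feasible step $(0,-\sigma\operatorname{sign}c)$ shows that $\operatorname{pred}(s)\ge A\sigma/2$ when $\bar t$ is small.

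*Case i): $\delta<2\Gamma|c|$.* Then $|s|=O(t^2)$ and $\sigma\ge|s|/(2\Gamma^2)$. Convexity of $h$ gives $-f'(x;s)\ge\operatorname{pred}(s)-\Gamma|s|^2/2$. For small $\bar t$, it follows that $f$ decreases by at least $4|t||s|$. Hence
$$A|c^+|-(t^+)^2=f(x^+)-2(t^+)^2\le f(x)-2t^2\le0 .$$
Also $|t^+|\ge|t|-O(t^2)$, as required.

*Case ii): $\delta\ge2\Gamma|c|$.* Let $d=c+2ts_1+s_2$ be the linearized value of $c$. Put
$$s'=(1-\tau)\bigl(s-(0,d)\bigr)+\tau\,(0,-c),\qquad\tau=\frac{2\Gamma|d|}{\delta+2\Gamma|d|}.$$
This step is feasible, its linearized value of $c$ is zero, and $|s'-s|\le(2+2\Gamma^2)|d|$. Passing from $s$ to $s'$ changes the model by at most $(O(|t|)-A)|d|$. So $d=0$.

It follows that $c^+=s_1^2$ and $-f'(x;s)=A|c|-2ts_1$. Since $\sigma=|c|$, the decrease in $f$ is at least $\eta A|c|/2-2|ts_1|$. With $\xi=|s_1/t|$, this gives
$$A\xi^2\le4\xi+1-\eta/2 .$$
Therefore $\xi\le2/\sqrt A=\eta/12$. Substituting this bound back, we obtain $A|c^+|\le(1-\eta/6)t^2\le(t^+)^2$. ∎

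## 5 Global Convergence of the Shortened Algorithm

The global conclusion of [GTR] holds for all values of the parameters.

**Theorem 5.1** *Every iteration terminates. If $\{x:f(x)\le f(x_0)\}$ is bounded and the algorithm does not stop, then every accumulation point of $\{x_k\}$ is stationary.*

**Proof.** For $(z,s)$ in a bounded set,
$$|f(x+s)-m_z(s)|\le C_0|s|^2.\tag{5.1}$$
Let $\hat x$ be nonstationary. By regularity there is a vector $d$ such that $f(x+td)\le f(x)-t$ for all $x$ near $\hat x$ and all small $t\ge0$.

Combine this with (5.1). For $x$ near $\hat x$ and bounded $\lambda$, we obtain $c,\delta_0>0$ such that every solution of $\mathrm{TR}(\delta)$ has $\operatorname{pred}(s)\ge c\min\{\delta,\delta_0\}$ and is acceptable when $\delta\le\delta_0$. Taking $\hat x=x_k$ shows that $\bar s\ne0$ and that STEP 4 terminates.

If the level set is bounded, then STEP 1 produces bounded multipliers. Suppose that $\hat x$ is an accumulation point. For $x_k$ near $\hat x$, $\operatorname{pred}(\bar s)$ is bounded away from zero, and hence so is $\ell$. Unless the iteration is a renorming, the accepted radius is at least $\frac12\min\{\ell,\delta_0\}$. By (3.1), $f$ then decreases by a fixed amount infinitely often, which is impossible. ∎

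## 6 Quadratic Convergence of the Shortened Algorithm

**Theorem 6.1** *Let $x^*$ be a stable local minimizer of $f$. There is a number $\kappa_0$, depending only on the problem and on $\|\cdot\|$, for which the following holds. Assume one of these two conditions.*

*(A) $\kappa=0$, the norm $\|\cdot\|$ is semialgebraic, and $x^*$ is smoothly stable.*

*(B) $\kappa\ge\kappa_0$.*

*Then there are $\Delta_0>0$ and $M_0$, independent of the starting point, with the following property. If $\Delta\le\Delta_0$, $M\ge M_0$, and the algorithm generates an infinite sequence for which $x^*$ is an accumulation point of $\{x_k\}$, then only finitely many iterations fail and $z_k\to z^*$. Moreover, for some constant $C$ and all large $k$,*
$$|z_{k+1}-z^*|\le C\,|x_k-x^*|\,|z_k-z^*|.\tag{6.1}$$

We again take $x^*=0$. In the proofs, $c$, $C$ and the constants in $O(\cdot)$ may depend on the problem, on $\|\cdot\|$ and on $\kappa$, **but not on $M$ or $a$**. The symbol $o(\cdot)$ refers to $z\to z^*$ with all parameters fixed, and it is uniform in $a$.

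We choose $\kappa$ first, then $\Delta$ and $M$, and last the neighborhood meant by "near $z^*$". In particular, a term $o(1)$ can be absorbed into $O(1/M)$.

The proof rests on four lemmas. We state them now and prove them after the theorem.

**Lemma 6.2** *Let $\Delta$ be small. If $0$ is an accumulation point of $\{x_k\}$, then $x_k\to0$.*

*Given a neighborhood of $z^*$, suppose that the points $x_k$, $k\ge k_0$, are close enough to $0$. Then for $k\ge k_0+6$ the iterate $z_k$ lies in that neighborhood, and STEP 1 returns $\bar s=s_{z_k}(0)$ and $\bar\lambda=\lambda_{z_k}(0)$.*

From now on we consider only such iterations, and we often omit the index $k$. By (2.8), $\bar s=-x+o(|x|)$ and $\rho=M\zeta(1+o(1))$. Hence
$$|x|\zeta=O(\theta/M)\qquad\text{whenever }\theta\ge\rho\ell .\tag{6.2}$$
STEP 2 ensures that $\|s^1-\bar s\|_a\le M\rho\ell$, and so
$$|x+s^1|+|\bar\lambda-\lambda^*|=O(M^2|x|\zeta).\tag{6.3}$$

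**Lemma 6.3** *There are a constant $K$, depending only on the problem, and $c_0\in(0,\frac14]$, independent of $M$, such that every failure near $z^*$ has the following properties.*

*(a) We have $f(x)-f^*\le K|x|^2$ and $f(x+s^1)\ge f(x)-o(|x|^2)$. Moreover $x/|x|$ is within $o(1)$ of a vector $v'$ with $|v'|=1$ and $\varphi(v')\le K$.*

*(b) If STEP 4 is executed, it ends with $\delta^-\ge c_0\ell$, and $f(x_{k+1})=f(x_k)-o(|x_k|^2)$.*

Fix $R\ge1+K\max\{|v|^2:\|v\|\le1\}$. In case (A), $X$ is a symmetric positive semidefinite matrix. Then $\varphi$ is finite exactly on $T=\operatorname{range}X$, where it is a quadratic form. In that case we also require $\varphi\le R$ on the unit sphere of $T$.

Put $\varepsilon=M^{-1/2}$. We say that $v$ is a *direction for $x$* if
$$\|v\|_a=1,\qquad\varphi(v)\le R,\qquad\bigl|\,x/\|x\|_a-v\,\bigr|\le\varepsilon .$$

The next lemma shows that the directions behave like a perturbed inverse power iteration, with $\varphi$ as Rayleigh quotient; compare Hein and Bühler (2010). We write $\|\cdot\|_*$ for the dual of $\|\cdot\|_a$.

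**Lemma 6.4** *Let $M$ be large, let $z_k$ be near $z^*$, and let $v$ be a direction for $x_k$. Then no replacement occurs in STEP 2, and $s^1=s_{z_k}(b)$ with $b=O(\rho\ell)$.*

*If iteration $k$ is not a renorming, there is $w=O(1)$ such that $\tilde v=X(w)\ne0$, and $v^+=\tilde v/\|\tilde v\|_a$ satisfies*
$$z_{k+1}-z^*=\|x_{k+1}\|_a\bigl((v^+,0)+O(1/M)\bigr),\tag{6.4}$$
$$\varphi(v^+)\le\varphi(v)-\mu|\tilde v-v|^2+O(\varepsilon),\tag{6.5}$$
$$\|x_{k+1}\|_a^2\,\varphi(v^+)\le(1-c_0)\,\|x_k\|_a^2\,\varphi(v),\tag{6.6}$$
$$\|w\|_*\le\langle w,v\rangle+O(|\tilde v-v|+\varepsilon).\tag{6.7}$$
*In particular, $v^+$ is a direction for $x_{k+1}$ if $\varphi(v^+)\le R$.*

**Lemma 6.5** *There is an integer $N$, independent of $M$, with the following property for large $M$. Near $z^*$ there cannot be $N+1$ consecutive failures of which the first $N$ are not renormings.*

**Proof of Theorem 6.1.** By Lemma 6.2 and (6.3), it suffices to show that there are finitely many failures. Define
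$$P_k=\frac{f(x_k+s_k^1)-f^*}{|x_k|^2}.$$
Suppose that iteration $k$ succeeds and iteration $k+1$ fails. Lemma 6.3(a) and (6.3) give $P_k\le K|x_{k+1}|^2/|x_k|^2=o(1)$. Lemma 6.3(a) and Proposition 2.2(a) give $P_{k+1}\ge\mu-o(1)$. Thus, near $z^*$,
$$\text{a success at }k\text{ followed by a failure implies }\ P_{k+1}-P_k\ge\mu/2 .\tag{6.8}$$

***Case (A).*** Consider a failure after which all iterates are near $z^*$. By Lemma 6.3(a), its iterate has a direction. By Lemma 6.4 and the choice of $R$, every later $x_k$ has a direction $v_k$, with $v_{k+1}=v_k^+$. By (6.4), $\zeta_k=O(|x_k|)$ for these $k$.

Consequently $s^1=s_z(b)$ with $b=O(M|x|^2)$. By (2.6) and the linearity of $Y$,
$$x+s^1=X(b+r_1)+Y\bigl(0,-\tfrac12F''(0)[x,x]\bigr)+o(|x|^2).$$
The sublinear function $f'(0;\cdot)$ vanishes on the subspace $T$, so it is invariant under translations by $T$. Therefore
$$P_k=P(x_k/|x_k|)+o(1),\qquad\text{where}\quad P(v)=f'\bigl(0;Y(0,-\tfrac12F''(0)[v,v])\bigr).$$

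The function $P$ is locally Lipschitz and does not depend on $M$. Also $|v^+-v|=O(|\tilde v-v|)$. So, for large $M$, the jump in (6.8) forces $|\tilde v_k-v_k|\ge c$. By (6.5) it then forces
$$\varphi(v_{k+1})\le\varphi(v_k)-\gamma,\tag{6.9}$$
where $\gamma>0$ is independent of $M$.

We bound the number of these drops by an argument familiar from perturbed gradient systems; see Benaïm (1999). Consider the set
$$\mathcal E=\{w:\ \|Xw\|=1,\ \ \|w\|_*\le\langle w,Xw\rangle\}.$$
It is semialgebraic, so it has finitely many components, each connected by piecewise smooth arcs. For $w,w'\in\mathcal E$ we have $\langle w,Xw'\rangle\le\langle w,Xw\rangle$. Along an arc in $\mathcal E$ this gives $\langle w,X\dot w\rangle=0$, so $\varphi(Xw)=\frac12\langle w,Xw\rangle$ is constant. Hence $\Sigma=\{\varphi(Xw):w\in\mathcal E\}$ is finite.

Choose a finite set $\mathcal L$, disjoint from $\Sigma$, that meets every open subinterval of $[0,R]$ of length $\gamma$. We claim that for large $M$ no $\alpha\in\mathcal L$ satisfies
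$$\varphi(v_k)\le\alpha<\varphi(v_{k+1}).$$
If it did, (6.5) would give $|\tilde v_k-v_k|^2=O(\varepsilon)$ and $\varphi(v_k)=\alpha+O(\varepsilon)$. Suppose this happened for arbitrarily large $M$. By (6.7), a limit point $w$ of the corresponding bounded vectors would belong to $\mathcal E$ and satisfy $\varphi(Xw)=\alpha$. This contradicts $\alpha\notin\Sigma$.

Each drop (6.9) crosses a level in $\mathcal L$, and no level is crossed upward. So a success is followed by a failure at most $|\mathcal L|$ times. Lemma 6.5 now leaves at most $N(|\mathcal L|+1)$ failures.

***Case (B).*** Consider a renorming, with counter $i>2N+2$, from which on all iterates are near $z^*$. Let $k_0$ be the next iteration. We show that at most $2N$ further failures occur. No further renorming is then reached, and the theorem follows.

*Choice of $\kappa_0$.* By Lemma 6.3(a), the new vector $a$ is within $o(1)$ of a unit vector $v'$ with $\varphi(v')\le K$. Put $g=X(a)$. Then (2.4) gives $\langle a,g\rangle\ge1/(3K)$, and $|g|\le2L$. Define
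$$q=\frac{g}{\kappa\langle a,g\rangle},\qquad\text{so that}\quad|q|\le\frac{6KL}{\kappa}.$$
Choose $\kappa_0$ so large that, for $\kappa\ge\kappa_0$, we have $3K/\kappa^2\le1$ and $\|q\|\le\frac12$, and so that $\varphi(v)\le3K/\kappa^2$ implies $\|v\|\le\frac12$. This choice involves only $K$, $L$, $\mu$ and $\|\cdot\|$. Note that $\|q\|_a=1$.

*The slab becomes the binding constraint.* Let $k_1\ge k_0$ be the first success. By Lemma 6.5, $k_1\le k_0+N$.

The vector $v'/\|v'\|_a$ is a direction for $x_{k_0}$, and its value of $\varphi$ is at most $2K/\kappa^2$. By (6.5), for large $M$ the points $x_{k_0},\dots,x_{k_1}$ have directions with $\varphi\le3K/\kappa^2$. These directions are within $O(\varepsilon)$ of $-\bar s/\ell$. So at these iterations $\|\bar s\|\le2\ell/3$, and therefore $\ell=\kappa|\langle a,\bar s\rangle|$.

At $k_0$ we have $\langle a,\bar s\rangle<0$, and this sign persists. Indeed, if the accepted step $s$ has radius $\delta$, then $\kappa\langle a,s-\bar s\rangle\ge\ell-\delta$. Also $x+\bar s=O((\ell-\delta)/M)$ by (2.8) and (6.2). Hence $\langle a,x+s\rangle>0$. Thus at iteration $k_1$,
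$$\ell=-\kappa\langle a,\bar s\rangle,\qquad\|\bar s\|\le2\ell/3 .\tag{6.10}$$

*The direction is then fixed.* Assume (6.10). Let $c_0\ell\le\delta\le(1-\rho)\ell$ and $\theta=\ell-\delta$. Assume also that either $\theta=\rho\ell$ or $|x/\|x\|_a-q|\le\varepsilon$. We claim that the unique solution of $\mathrm{TR}(\delta)$ is $s=s_z(\tau a)$, where
$$\tau=\frac{\theta\,(1+O(1/M))}{\kappa\langle a,g\rangle},\qquad s-\bar s=\theta\bigl(q+O(1/M)\bigr).\tag{6.11}$$

For $0\le\tau\le2\theta/(\kappa\langle a,g\rangle)$, relations (2.8), (2.9) and (6.2) give $s_z(\tau a)-\bar s=\tau g+O(\theta/M)$. By continuity, some $\tau$ in this interval gives a step $s=s_z(\tau a)$ with $\kappa\langle a,s-\bar s\rangle=\theta$. This $\tau$ satisfies (6.11), and $\kappa\langle a,s\rangle=-\delta$.

If $\theta=\rho\ell$, then $\|s\|\le2\ell/3+o(\ell)\le\delta$. In the other case $s=-\delta q+O(\varepsilon\ell)$, and again $\|s\|\le\delta$. So $s$ lies in the trust region and minimizes $\langle a,\cdot\rangle$ there. The claim now follows from (2.7). By (6.11), no replacement occurs in STEP 2.

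Apply the claim at $k_1$, and then inductively, using Lemma 6.3(b) at failures. For every $k>k_1$ at which $a$ is still in use, we obtain (6.10) and
$$z_k-z^*=|x_k|\bigl((\hat g,0)+O(1/M)\bigr),\qquad\hat g=g/|g| .\tag{6.12}$$
The errors do not accumulate, because the constants in (6.11) do not depend on the previous error.

*The quotient $P_k$ is nearly constant.* Let $k>k_1$, and take $\theta=\rho\ell$ in (6.11). From (6.12) and (2.6),
$$\tau=\sigma_k\,\frac{M}{|g|}\,|x_k|^2\ \text{ with }\ \sigma_k=1+O(1/M),\qquad r=|x_k|^2\bigl(Q(\hat g,0)+O(1/M)\bigr).$$
The function $\Pi(p)=f'(0;Y(p))$ is Lipschitz and positively homogeneous. Since $x_k+s_k^1$ is the $x$-component of $S((\tau a,0)+r)$,
$$P_k=\frac{\Pi((\tau a,0)+r)}{|x_k|^2}+o(1)=\sigma_k\Pi^*+O(1/M),\qquad\Pi^*=\Pi\Bigl(\frac M{|g|}(a,0)+Q(\hat g,0)\Bigr).$$
By Proposition 2.2(d), $\Pi(a,0)=0$. Hence $\Pi^*=O(1)$, and so $P_k=\Pi^*+O(1/M)$.

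For large $M$ this excludes the jump in (6.8). A success after $k_1$ is therefore followed only by successes. By Lemma 6.5, there are at most $N$ failures from $k_0$ to $k_1$, and at most $N$ after $k_1$. ∎

We now prove the lemmas.

**Proof of Lemma 6.2.** If $0$ is an accumulation point, then $f(x_k)\downarrow f^*$. For small $\Delta$, a step from a point near $0$ stays in the region where $f(x)\ge f^*+\mu|x|^2$. By induction, $\mu|x_k|^2\le f(x_k)-f^*$ for all large $k$. So $x_k\to0$.

Any six consecutive iterations include three that are not renormings. After the first of these, $\lambda_k$ is bounded by a local Lipschitz constant of $h$. Hence the matrix $E=W(z_k)-W(x_k,\lambda^*)$ has norm at most some $C_1$ that is independent of $\Delta$.

The step $\bar s$ then minimizes $m_{(x_k,\lambda^*)}+\psi$ over $\|s\|_a\le\Delta$, where
$$\psi(s)=\tfrac12s^TEs+C_1|s-\bar s|^2$$
is convex. Proposition 2.4 applies with $\varrho=c\Delta$ and $\omega=O(|x_k|+\Delta^2)$. For $x_k$ close to $0$ it gives $\bar s=s_{(x_k,\lambda^*)}(b)$ with $b=O(\Delta)$.

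By (2.5), the residual minimized in STEP 1 is therefore $O(\Delta)$. If $\Delta$ is small, (2.2) places the next iterate in the neighborhood of Proposition 2.3. From then on the Newton step lies inside the trust region of radius $\Delta$. So STEP 1 returns the Newton step and its multiplier, and (2.8) gives $\bar\lambda-\lambda^*=O(|x_k|)$. ∎

**Proof of Lemma 6.3.** Let $C_0$ be the constant in (5.1) for a fixed neighborhood of $(z^*,0)$. It depends only on the problem.

(a) A rejected step satisfies $\operatorname{pred}(s)\le2C_0|s|^2$. Since $s^1=-x+o(|x|)$, we get $\operatorname{pred}(s^1)\le3C_0|x|^2$. Hence
$$f(x)-f(x+s^1)<\chi(3C_0|x|^2)=o(|x|^2).$$
Also $\pi\le\operatorname{pred}(s^1)+O(|s^1-\bar s|)=o(\ell)$. So Corollary 2.5 applies at the radius $\delta^1\ge\ell/2$, and it gives $\pi\le6C_0|x|^2$.

Since $m_z(\bar s)\le m_z(-x)\le f^*+C_0|x|^2$, we conclude that $f(x)-f^*\le K|x|^2$ with $K=7C_0$. The existence of $v'$ follows from Proposition 2.2(c) and compactness of the unit sphere.

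(b) We have $\pi=O(\ell^2)$, and (2.7) gives $\pi\ge c\ell^2$. Corollary 2.5 applies to all radii $t\ell$ with $t\le1$ bounded away from zero. At such a radius the predicted decrease is at least $ct\ell^2$, while the error (5.1) is at most $Ct^2\ell^2$.

So there is $c_0\in(0,\frac14]$ such that all radii in $[c_0\ell,2c_0\ell]$ give acceptable steps. STEP 4 halves the radius until the first acceptance, and therefore $\delta^-\ge c_0\ell$.

Let $s$ and $s'=s_z(b')$ be the steps for the final radii $\delta^-$ and $\delta^+$. By (2.11), $\langle b',s-s'\rangle\ge0$. Then (2.7) gives
$$\mu'|s-s'|^2\le m_z(s)-m_z(s')\le m_z\bigl(\tfrac{\delta^-}{\delta^+}s'\bigr)-m_z(s')=O(\ell^5).$$
Thus $f(x+s)=f(x+s')+o(\ell^2)$. Since $s'$ was rejected, $f(x)-f(x+s')<\chi(\pi)=o(\ell^2)$. ∎

**Proof of Lemma 6.4.** Let $c_0\ell\le\delta\le(1-\rho)\ell$, and let $s$ solve $\mathrm{TR}(\delta)$. Put
$$\theta=\ell-\delta,\qquad d=s-\bar s,\qquad\bar v=-\bar s/\ell=v+O(\varepsilon).$$

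Proposition 2.2(d) gives $f(x)-f^*=O(\varepsilon\ell)$. Together with (2.10), this gives $\pi=O(\varepsilon\ell)$. For large $M$, Proposition 2.4 therefore yields $s=s_z(b)$ with $b=O(\varepsilon)$.

By (2.7), $\langle b,d\rangle\ge m_z(s)-m_z(\bar s)\ge0$. By (2.11),
$$\ell\langle b,\bar v\rangle=\delta\|b\|_*+\langle b,d\rangle .$$
Since $\langle b,\bar v\rangle\le\|b\|_*$, it follows that
$$c_0\|b\|_*\le\langle b,\bar v\rangle,\qquad\langle b,d\rangle\le\theta\langle b,\bar v\rangle .\tag{6.13}$$

The first inequality gives $\langle b,v\rangle\ge c|b|$, and then (2.4) gives $\langle b,X(b)\rangle\ge c|b|^2$. By (2.8), (2.9) and (6.2),
$$|d-X(b)|\le O(\theta/M)+\nu|b|,$$
where $\nu\to0$ as $(z,b)\to(z^*,0)$. For large $M$ and $z$ near $z^*$ we have $\nu\le c/2$. The second inequality in (6.13) then yields $b=O(\theta)$.

In particular $b\to0$ as $z\to z^*$, so $\nu=o(1)$. With $w=b/\theta$ and $\tilde v=X(w)$ we obtain
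$$d=\theta(\tilde v+O(1/M)),\qquad x+s=\theta(\tilde v+O(1/M)),\qquad\bar\lambda-\lambda^*=O(\theta/M).\tag{6.14}$$

Taking $\theta=\rho\ell$ proves the assertions about STEP 2, since $\|d\|_a=O(\rho\ell)\le M\rho\ell$ for large $M$. By Lemma 6.3(b), the accepted radius also lies in the range considered. Now let $\delta$ be that radius.

The triangle inequality gives $\|d\|_a\ge\theta$, so $\|\tilde v\|_a\ge1-O(1/M)$. With (6.14), this proves (6.4).

The second inequality in (6.13) gives $\langle w,v-\tilde v\rangle\ge-O(\varepsilon)$. By (2.3),
$$\varphi(\tilde v)\le\varphi(v)-\mu|\tilde v-v|^2+O(\varepsilon).$$
Since $\varphi(v^+)=\varphi(\tilde v)/\|\tilde v\|_a^2$, this proves (6.5). It also gives
$$\|x+s\|_a^2\,\varphi(v^+)=\theta^2\bigl(\varphi(\tilde v)+O(1/M)\bigr)\le(1-c_0)^2\ell^2\bigl(\varphi(v)+O(\varepsilon)\bigr).$$
As $\varphi(v)\ge c$ and $\ell=\|x\|_a(1+o(1))$, (6.6) follows for large $M$.

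Finally, $\|w\|_*=\langle w,-s/\delta\rangle$ and $-s/\delta=\bar v+(\theta/\delta)(\bar v-d/\theta)$. This proves (6.7). ∎

**Proof of Lemma 6.5.** Suppose that iterations $k,\dots,k+N$ are such failures. By Lemma 6.3(a), $x_k$ has a direction with $\varphi\le R-1$. For fixed $N$ and large $M$, (6.5) allows us to apply Lemma 6.4 $N$ times. Then (6.6) gives
$$|x_{k+N}|^2\le C(1-c_0)^N|x_k|^2,$$
where $C$ is independent of $N$.

On the other hand, Lemma 6.3 and quadratic growth give
$$K|x_{k+N}|^2\ge f(x_{k+N})-f^*=(1-o(1))\bigl(f(x_k)-f^*\bigr)\ge\tfrac12\mu|x_k|^2 .$$
These bounds are incompatible once $KC(1-c_0)^N<\mu/2$. ∎

When the iterates converge, restarts remove the need to know the thresholds. List the triples $(\kappa,1/\Delta,M)$ of positive integers so that each occurs infinitely often. Call an iteration *slow* if it fails or if $|\bar s_k|>\frac12|\bar s_{k-1}|$. The $j$th run uses the $j$th triple and starts from the current iterate, with $a=0$ and $i=0$. It ends after $j$ slow iterations.

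**Corollary 6.6** *If the restarted algorithm generates an infinite sequence $\{x_k\}$ converging to a stable local minimizer, then there are finitely many restarts and failures, $z_k\to z^*$, and (6.1) holds for all large $k$.*

**Proof.** Fix a triple to which Theorem 6.1(B) applies. Lemma 6.2 and the proof of the theorem give a uniform bound on the number of failures in any run that uses this triple and stays close enough to $x^*$. By (6.3), $|\bar s|$ is at least halved after each success near $z^*$. So the number of slow iterations in such runs is uniformly bounded, and hence some run never ends.

In that run only finitely many iterations fail, and $\bar s_k\to0$. Thus $\bar s_k$ is eventually interior, and (2.2) gives $\lambda_k\to\lambda^*$. By Proposition 2.3, STEP 1 eventually returns the Newton step and its multiplier. Therefore (6.3) applies. ∎

## 7 Summary and Concluding Remarks

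We have shown that the model (1.2) supports a monotone, globally convergent method with Newton's local rate at stable minimizers. The outer function need not be convex, and strict complementarity is not required.

Three choices produce this result. The acceptance test asks for a vanishing fraction of the predicted decrease. After a rejection, the radius is taken close to the boundary of acceptability, so that the iterates approach the solution while $f$ falls very little; this bounds the length of a run of failures. Finally, the first trial stops just short of the Newton step, which controls the direction of approach and prevents runs of failures from recurring. Theorem 4.1 shows that the first of these choices cannot be replaced by a fraction fixed independently of the problem.

The theory assumes exact Hessians of the Lagrangian and exact global solutions of the subproblems. The number of failures depends on the problem, and each failure may require many evaluations of $F$. We have made no numerical comparison with second order corrections.

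Two questions remain open. One is whether a fixed norm suffices at minimizers that are stable but not smoothly stable. The other is whether one-step superlinear convergence can be obtained in the same way with quasi-Newton matrices.

## References

[GTR] The source report, which defines the General Trust-Region Algorithm for $h(F(x))$ with $h$ regular and proves its global convergence by Zangwill's theorem.

Bareilles, G., Iutzeler, F. and Malick, J. (2023). Harnessing structure in composite nonsmooth minimization. *SIAM J. Optim.* 33; arXiv:2206.15053.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer.

Burke, J. V. and Engle, A. (2020). Strong metric (sub)regularity of KKT mappings for piecewise linear-quadratic convex-composite optimization. *Math. Oper. Res.* 45; arXiv:1805.01073.

Chamberlain, R. M., Powell, M. J. D., Lemaréchal, C. and Pedersen, H. C. (1982). The watchdog technique for forcing convergence in algorithms for constrained optimization. *Math. Programming Study* 16.

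Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.

Dennis, J. E., Li, S. B. and Tapia, R. A. (1995). A unified approach to global convergence of trust region methods for nonsmooth optimization. *Math. Programming* 68.

El Hallabi, M. and Tapia, R. A. (1993). A global convergence theory for arbitrary norm trust-region methods for nonlinear equations. Technical report, Rice University.

Fiacco, A. V. (1976). Sensitivity analysis for nonlinear programming using penalty methods. *Math. Programming* 10.

Fletcher, R. (1982a). A model algorithm for composite nondifferentiable optimization problems. *Math. Programming Study* 17.

Fletcher, R. (1982b). Second order corrections for non-differentiable optimization. In *Numerical Analysis* (G. A. Watson, ed.), Springer.

Hein, M. and Bühler, T. (2010). An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. *Advances in Neural Information Processing Systems* 23.

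Kiessling, D., Leyffer, S. and Vanaret, C. (2024). A unified funnel restoration SQP algorithm. arXiv:2409.09208.

Levy, A. B., Poliquin, R. A. and Rockafellar, R. T. (2000). Stability of locally optimal solutions. *SIAM J. Optim.* 10.

Maratos, N. (1978). *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*. Ph.D. thesis, University of London.

Panier, E. R. and Tits, A. L. (1991). Avoiding the Maratos effect by means of a nonmonotone line search I. *SIAM J. Numer. Anal.* 28.

Powell, M. J. D. (1983). General algorithms for discrete nonlinear approximation calculations. In *Approximation Theory IV*, Academic Press.

Powell, M. J. D. and Yuan, Y. (1991). A trust region algorithm for equality constrained optimization. *Math. Programming* 49.

Robinson, S. M. (1980). Strongly regular generalized equations. *Math. Oper. Res.* 5.

Womersley, R. S. (1985). Local properties of algorithms for minimizing nonsmooth composite functions. *Math. Programming* 32.

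Yuan, Y. (1984). An example of only linear convergence of trust region algorithms for non-smooth optimization. *IMA J. Numer. Anal.* 4.

Yuan, Y. (1985). On the superlinear convergence of a trust region algorithm for nonsmooth optimization. *Math. Programming* 31.
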